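# A Simple Proof of the Error Bound for the Welch–Satterthwaite χ²-Approximation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The $L^2$-norm based two-sample test of Zhang, Guo, Zhou, and Cheng takes its critical values from the Welch–Satterthwaite $\chi^2$-approximation. Its main justification is a uniform bound on the difference between two standardized densities, valid when $\Delta=\lambda_{\max}^2/\operatorname{tr}(\Sigma^2)<1/10$. We give a short, self-contained proof of that bound with its original constants. The proof uses one Taylor expansion, Bernoulli's inequality, and Fourier inversion. It gives a stronger bound, valid for $\Delta<1/8$, which is an explicit multiple of the difference between the two skewnesses and has no fourth-order terms. We also give a short proof of the nonnormal limit theorem for the test statistic under its original assumptions: a factor model with finite fourth moments, proportional sample sizes, and convergence of the normalized eigenvalues and of their sum.

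**KEYWORDS:** Characteristic function; $\chi^2$-type mixtures; High-dimensional data; Welch–Satterthwaite $\chi^2$-approximation.

## 1. Introduction

Many tests for high-dimensional data lead to weighted sums of $\chi^2$ variables whose weights are unknown. Consider two independent samples $\mathbf y_{i1},\dots,\mathbf y_{in_i}$, $i=1,2$, of iid $p$-vectors with means $\boldsymbol\mu_i$ and common covariance matrix $\Sigma\neq\mathbf 0$, and put $n=n_1+n_2$. Zhang et al. (2020) test $\boldsymbol\mu_1=\boldsymbol\mu_2$ with the statistic $(n_1n_2/n)\|\bar{\mathbf y}_1-\bar{\mathbf y}_2\|^2$. For normal data its null distribution is that of

$$T_{p,0}=\sum_{r=1}^p\lambda_{p,r}A_r,$$

where $\lambda_{p,1}\ge\dots\ge\lambda_{p,p}\ge0$ are the eigenvalues of $\Sigma$ and $A_1,A_2,\dots$ are iid $\chi^2_1$ variables. The Welch–Satterthwaite (W–S) approximation (Satterthwaite 1946; Welch 1947) replaces $T_{p,0}$ by a variable with the same mean and variance, namely

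$$R\stackrel d=\beta\chi^2_d,\qquad \beta=\frac{\operatorname{tr}(\Sigma^2)}{\operatorname{tr}(\Sigma)},\qquad d=\frac{\operatorname{tr}^2(\Sigma)}{\operatorname{tr}(\Sigma^2)}.$$

For noninteger $d$, $\chi^2_d$ is a gamma variable with shape $d/2$ and scale 2.

The result that Zhang et al. (2020) present as their main contribution is their Theorem 6. It bounds the difference between the standardized densities of $T_{p,0}$ and $R$ by a term of third order in the eigenvalues plus two terms of fourth order. They obtain it from Lemma S.2 of their supplement.

This note proves that theorem in full and shows that the third-order term suffices, with a coefficient depending only on the largest normalized eigenvalue. The idea is to differentiate the logarithms of the two characteristic functions. The difference of the derivatives is a weighted sum of values of $x\mapsto(1-isx)^{-1}$ at the eigenvalues, minus the same total weight placed at $\beta$. Since $\beta$ is the weighted mean of the eigenvalues, the linear Taylor term cancels. Since the weights are nonnegative, the remainder is controlled by their weighted variance, and this variance is a multiple of the difference in skewness. No Edgeworth expansion, intermediate approximating distribution, or splitting of the frequency range is needed.

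Several ingredients are known. Fourier inversion was used to bound density errors of $\chi^2$-approximations by Buckley and Eagleson (1988) and Zhang (2005); see also the correction by Duivesteijn (2016). Our bound on the modulus of the characteristic function is a standard concavity estimate, used for example in the supplement of Wang (2027). The closest recent work is Bailly et al. (2026), who use the same first-order cancellation within Stein's method. They bound Wasserstein, Zolotarev, and Kolmogorov distances, with no restriction on the spectrum, in terms of maximal discrepancies between scale parameters. Azmoodeh, Eichelsbacher, and Knichel (2019) bound a smooth metric for gamma approximation on the second Wiener chaos by third and fourth cumulant differences. These results concern distances other than the uniform distance between densities.

We know of no other proof of the density bound than the original one. The supplement containing it was not available to us, so we make no line-by-line comparison and use nothing from it.

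For nonnormal data, the use of $T_{p,0}$ rests on Theorem 2 of Zhang et al. (2020), which they prove by spectral truncation and a chain of four approximations. We reprove it from a single comparison of Laplace transforms. The device is the classical representation of $e^{-\theta\|\mathbf w\|^2}$ as a Gaussian average of complex exponentials, used for instance by Schoenberg (1938). Invariance principles for related statistics without the eigenvalue assumption were obtained by Xu, Zhang, and Wu (2014) and Wang and Xu (2022). Our argument is less general than theirs, but it needs only a one-dimensional central limit estimate.

Section 2 states the results, Section 3 contains concluding remarks, and the Appendix gives the proofs.

## 2. Main Results

### 2.1. Accuracy of the W–S χ²-Approximation

Write $\tilde X=[X-\mathrm E(X)]/\sqrt{\operatorname{var}(X)}$, and let $f_X$ be the density of $X$, taken continuous when possible. Set

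$$d^*=\frac{\operatorname{tr}^3(\Sigma^2)}{\operatorname{tr}^2(\Sigma^3)},\qquad \Delta=\frac{\lambda_{p,1}^2}{\operatorname{tr}(\Sigma^2)},\qquad M=\frac{\operatorname{tr}(\Sigma^4)}{\operatorname{tr}^2(\Sigma^2)},\qquad \delta=\frac1{\sqrt{d^*}}-\frac1{\sqrt d}.$$

The skewnesses of $T_{p,0}$ and $R$ are $\sqrt{8/d^*}$ and $\sqrt{8/d}$, so they differ by $\sqrt8\,\delta$. The proof below shows that $\delta\ge0$ and $d\ge1/\Delta$.

**Theorem 1.** *If $\Delta<1/8$, then*

$$\sup_x\big|f_{\tilde T_{p,0}}(x)-f_{\tilde R}(x)\big|\le\frac{2\sqrt2}{3\pi}\cdot\frac{\delta}{(1-4\Delta)(1-8\Delta)}.\tag{1}$$

The constant is $2\sqrt2/(3\pi)=0.3001\ldots$. When $\Delta<1/10$, the right-hand side of (1) never exceeds the original bound, which gives the following.

**Corollary 1** (Theorem 6 of Zhang et al. 2020). *If $\Delta<1/10$ and $d>10$, then*

$$\begin{aligned}\sup_x\big|f_{\tilde T_{p,0}}(x)-f_{\tilde R}(x)\big|\le{}&0.1403\left\{\left[3+\frac{3.8578}{(1-10\Delta)^{5/2}}\right]M+\left[3+\frac{3.8578}{(1-10/d)^{5/2}}\right]\frac1d\right\}\\&+0.7040\left[\frac1{\sqrt{d^*}}-\frac1{\sqrt d}\right].\end{aligned}\tag{2}$$

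**Remark 1.** The condition $d>10$ is automatic, because $d\ge1/\Delta$. When all nonzero eigenvalues are equal, the W–S approximation is exact and the bound (1) is zero, whereas the bound (2) stays positive.

**Example 1.** Let $p\ge200$ be even, and let half of the eigenvalues equal $1+\epsilon$ and half equal $1-\epsilon$, where $0\le\epsilon\le1$. Then $\Delta\le2/p$ and

$$\delta=\frac{\epsilon^2(1-\epsilon^2)}{(1+\epsilon^2)^{3/2}\sqrt p}.$$

By (1), the error is at most $0.34\,\epsilon^2/\sqrt p$. The bound (2) exceeds $1.9/p$ however small $\epsilon$ is, since $M\ge1/p$ and $d\le p$.

### 2.2. Null Distribution for Nonnormal Data

Put $\mathbf x_{ij}=\mathbf y_{ij}-\boldsymbol\mu_i$ and $T_{n,p,0}=(n_1n_2/n)\|\bar{\mathbf x}_1-\bar{\mathbf x}_2\|^2$, which equals the test statistic under the null hypothesis. Let $\rho_{p,r}=\lambda_{p,r}/[\operatorname{tr}(\Sigma^2)]^{1/2}$ for $r\le p$, and $\rho_{p,r}=0$ for $r>p$. The following assumptions are those of Zhang et al. (2020).

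**Assumption 1.** $\mathbf x_{ij}=\Gamma\mathbf z_{ij}$, where $\Gamma\Gamma^\top=\Sigma$ and the $\mathbf z_{ij}$ are iid copies of a $p$-vector $\mathbf z$ with mean $\mathbf 0$ and covariance $\mathbf I_p$.

**Assumption 2.** For a finite constant $\gamma$, $\mathrm E(z_k^4)=3+\gamma$ for all $k$, and $\mathrm E(z_k^2z_l^2)=1$ for $k\ne l$. Every monomial of degree four in which some coordinate of $\mathbf z$ occurs exactly once has mean zero.

**Assumption 3.** $n_1/n\to\tau\in(0,1)$.

**Assumption 4.** As $p\to\infty$, $\rho_{p,r}\to\rho_{\infty,r}$ uniformly in $r$, and $\sum_r\rho_{p,r}\to\sum_r\rho_{\infty,r}<\infty$.

**Theorem 2** (Theorem 2 of Zhang et al. 2020). *Under Assumptions 1–4, as $n,p\to\infty$, both*

$$\frac{T_{n,p,0}-\operatorname{tr}(\Sigma)}{[2\operatorname{tr}(\Sigma^2)]^{1/2}}\qquad\text{and}\qquad\frac{T_{p,0}-\operatorname{tr}(\Sigma)}{[2\operatorname{tr}(\Sigma^2)]^{1/2}}$$

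*converge in distribution to $\zeta=\sum_{r\ge1}\rho_{\infty,r}(A_r-1)/\sqrt2$. Moreover,*

$$\sup_x\big|\Pr(T_{n,p,0}\le x)-\Pr(T_{p,0}\le x)\big|\to0.$$

**Remark 2.** The estimate (A.6) in the proof depends on the dimension only through $d$, which is bounded under Assumption 4. It therefore gives the joint limit in $n$ and $p$ directly, with no relation between their rates of growth.

## 3. Concluding Remarks

For a $\chi^2$-type mixture with nonnegative weights and $\Delta<1/8$, the difference in skewness controls the whole density error of the W–S approximation. Nonnegativity is what makes the proof short: it turns the sum of the absolute Taylor remainders into a cumulant difference. The argument does not cover weights of both signs. The restriction on $\Delta$ enters only through the final integration. Some restriction is necessary for a density bound, since the density of $\chi^2_d$ is unbounded when $d<2$.

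## Appendix. Technical Proofs

All statements are invariant under rescaling of the data, so we take $\operatorname{tr}(\Sigma^2)=1$ and write $\rho_r=\rho_{p,r}=\lambda_{p,r}$. Then

$$\sum_r\rho_r^2=d\beta^2=1,\qquad \sum_r\rho_r=d\beta=\sqrt d,\qquad \sum_r\rho_r^3=\frac1{\sqrt{d^*}}.$$

Thus $\beta=1/\sqrt d$ is the mean of the $\rho_r$ with weights proportional to $\rho_r$. In particular $\beta^2\le\rho_1^2=\Delta$. Expanding the products gives

$$\sum_r\rho_r(\rho_r-\beta)=0,\qquad\sum_r\rho_r(\rho_r-\beta)^2=\frac1{\sqrt{d^*}}-2\beta+\beta=\delta.\tag{A.1}$$

**Proof of Theorem 1.** The characteristic functions of $T_{p,0}/2$ and $R/2$ are $e^{L(s)}$ and $e^{L_0(s)}$, where, with principal logarithms,

$$L(s)=-\frac12\sum_r\log(1-is\rho_r),\qquad L_0(s)=-\frac d2\log(1-is\beta).$$

Fix a real $s$ and put $h(x)=(1-isx)^{-1}$, so that $|h''(x)|\le2s^2$ for real $x$. Using $d\beta=\sum_r\rho_r$ and the first identity in (A.1), we have

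$$L'(s)-L_0'(s)=\frac i2\sum_r\rho_r\big[h(\rho_r)-h(\beta)-h'(\beta)(\rho_r-\beta)\big].$$

By Taylor's formula with integral remainder, each bracket has modulus at most $s^2(\rho_r-\beta)^2$. The second identity in (A.1) then gives $|L'(s)-L_0'(s)|\le\delta s^2/2$. Since $L(0)=L_0(0)=0$,

$$|L(s)-L_0(s)|\le\delta|s|^3/6\qquad\text{for all real }s.\tag{A.2}$$

Bernoulli's inequality gives $1+s^2x^2\ge(1+\Delta s^2)^{x^2/\Delta}$ whenever $x^2\le\Delta$. Apply it to each factor of $|e^{L(s)}|=\prod_r(1+s^2\rho_r^2)^{-1/4}$ and to $|e^{L_0(s)}|=(1+s^2\beta^2)^{-d/4}$. Because $\sum_r\rho_r^2=d\beta^2=1$, we get

$$\max\big\{|e^{L(s)}|,|e^{L_0(s)}|\big\}\le(1+\Delta s^2)^{-1/(4\Delta)}.\tag{A.3}$$

Both characteristic functions are therefore integrable, and Fourier inversion applies. The variables $\tilde T_{p,0}$ and $\tilde R$ arise from $T_{p,0}/2$ and $R/2$ by multiplication by $\sqrt2$ and a common shift. Also $|e^z-e^w|\le|z-w|\max\{|e^z|,|e^w|\}$, as one sees by integrating along the segment from $w$ to $z$. Hence (A.2) and (A.3) yield

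$$\sup_x\big|f_{\tilde T_{p,0}}(x)-f_{\tilde R}(x)\big|\le\frac1{2\sqrt2\,\pi}\int_{-\infty}^\infty\big|e^{L(s)}-e^{L_0(s)}\big|\,ds\le\frac{\delta}{6\sqrt2\,\pi}\int_0^\infty\frac{s^3\,ds}{(1+\Delta s^2)^{1/(4\Delta)}}.$$

With $u=1+\Delta s^2$ and $\Delta<1/8$, the last integral equals

$$\frac1{2\Delta^2}\int_1^\infty(u-1)u^{-1/(4\Delta)}\,du=\frac8{(1-4\Delta)(1-8\Delta)}.$$

This proves (1). □

**Proof of Corollary 1.** Put $y=1-10\Delta\in(0,1)$. Two applications of the arithmetic–geometric mean inequality give

$$(1-4\Delta)(1-8\Delta)=0.12+0.56y+0.32y^2\ge0.95y,$$

$$0.704+\frac{0.54\Delta}{y^2}=0.704+\frac{0.054}{y^2}-\frac{0.054}y\ge\frac{0.38-0.054}{y}>\frac{0.32}y.$$

By the first of these, the right-hand side of (1) is at most $0.32\,\delta/y$. Next, $M=\sum_r\rho_r^4\ge\Delta^2$, and $M\ge(\sum_r\rho_r^3)^2\ge\delta^2$ by the Cauchy–Schwarz inequality. So $\Delta\delta\le M$, and

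$$\sup_x\big|f_{\tilde T_{p,0}}(x)-f_{\tilde R}(x)\big|\le0.704\,\delta+\frac{0.54\,M}{(1-10\Delta)^2}.\tag{A.4}$$

Since $0.54<0.1403\times3.8578$ and $y^{-2}\le y^{-5/2}$, and the other terms of (2) are positive, (A.4) implies (2). □

**Proof of Theorem 2.** Relabel the centered observations as $\mathbf x_1,\dots,\mathbf x_n$. Then $T_{n,p,0}=\|\mathbf w\|^2$ with $\mathbf w=\sum_jc_j\mathbf x_j$, where $c_j=\sqrt{n_1n_2/n}/n_1$ in the first sample and $c_j=-\sqrt{n_1n_2/n}/n_2$ in the second. With $m=\min(n_1,n_2)$, we have $\sum_jc_j^2=1$ and $\sum_j|c_j|^3\le m^{-1/2}$.

Fix $\mathbf v\in\mathbb R^p$, and put $\mathbf u=\Gamma^\top\mathbf v$, $\sigma^2=\|\mathbf u\|^2=\mathbf v^\top\Sigma\mathbf v$, and $K=3+|\gamma|$. By Assumptions 1 and 2,

$$\mathrm E(\mathbf v^\top\mathbf x_j)^4=3\sigma^4+\gamma\sum_ku_k^4\le K\sigma^4.$$

Thus $\mathbf v^\top\mathbf x_j$ and a $\mathcal N(0,\sigma^2)$ variable have the same first two moments, and both have third absolute moment at most $K\sigma^3$. By Taylor's formula, their characteristic functions at $c_j$ differ by at most $K|c_j|^3\sigma^3/3$. Telescoping the product over $j$ gives

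$$\big|\mathrm Ee^{i\mathbf v^\top\mathbf w}-e^{-\mathbf v^\top\Sigma\mathbf v/2}\big|\le\frac{K(\mathbf v^\top\Sigma\mathbf v)^{3/2}}{3\sqrt m}.\tag{A.5}$$

Now let $\theta>0$, and take $\mathbf v=\sqrt{2\theta}\,\mathbf g$ with $\mathbf g\sim\mathcal N_p(\mathbf 0,\mathbf I_p)$ independent of the data. Then $\mathrm E(e^{i\mathbf v^\top\mathbf w}\mid\mathbf w)=e^{-\theta\|\mathbf w\|^2}$ and $\mathbf g^\top\Sigma\mathbf g\stackrel d=T_{p,0}$. Averaging (A.5) over $\mathbf g$ and using $\mathrm E(T_{p,0}^2)=d+2$, we obtain

$$\big|\mathrm Ee^{-\theta T_{n,p,0}}-\mathrm Ee^{-\theta T_{p,0}}\big|\le\frac{K\theta^{3/2}(d+2)^{3/4}}{\sqrt m}.\tag{A.6}$$

The right-hand side tends to zero, because $m\to\infty$ by Assumption 3 and $\sqrt d=\sum_r\rho_{p,r}$ is bounded by Assumption 4.

Let $W=\sum_r\rho_{\infty,r}A_r$. By Assumption 4 and Scheffé's lemma,

$$\mathrm E|T_{p,0}-W|\le\sum_r|\rho_{p,r}-\rho_{\infty,r}|\to0.$$

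So both Laplace transforms in (A.6) converge to that of $W$ for every $\theta>0$. For nonnegative variables this implies convergence in distribution (Feller 1971, sec. XIII.1), and hence both $T_{n,p,0}$ and $T_{p,0}$ converge in distribution to $W$. Subtracting $\operatorname{tr}(\Sigma)\to\sum_r\rho_{\infty,r}$ and dividing by $\sqrt2$ gives the limit $\zeta$.

Finally, $\sum_r\rho_{p,r}\ge\sum_r\rho_{p,r}^2=1$, so some $\rho_{\infty,r}$ is positive and $W$ has a continuous distribution function. By Pólya's theorem, both distribution functions converge to it uniformly, which proves the last assertion. □
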